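# A triangle inequality for the deficit in the entropy power inequality

Claude

*Autonomous unpublished manuscript*

*Abstract*— **The Jensen-Shannon divergence is the entropy gained by mixing two distributions, and its square root is a metric. We study the entropy $\delta$ gained by adding two independent random vectors, i.e. the deficit in the Shannon-Stam inequality with equal weights. For vectors with finite entropy and finite second moment we prove that $\delta^\alpha$ satisfies the triangle inequality, with one exponent $\alpha>0$ for all distributions and all dimensions. The symmetrized deficit $I(X+Y;X-Y)$ obeys the quadrilateral inequality of squared Euclidean distances, with the best possible constant. Its square root obeys the triangle inequality along chains of any length up to a factor 2. These inequalities also hold for bosonic states of finite energy at a balanced beam splitter. As with Ruzsa's distance, $\delta(X,X)$ need not vanish. We do not decide whether $\alpha=1/2$ is admissible.**

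## I. Introduction

Endres and Schindelin [7] turned the concavity of entropy under mixing into a distance. Entropy has a second basic concavity, namely under addition of independent random vectors. This is the entropy power inequality [19], [13]. The purpose of this paper is to show that its deficit also has a metric structure, and that this structure does not depend on the dimension.

Such a structure was known for Gaussian vectors [18], and the Gaussian case already implies the theorem of [7] and its quantum version [21]. We will treat the class $\mathcal P_n$ of all random vectors in $\mathbb R^n$ with finite second moment and finite differential entropy $h$. No smoothness or log-concavity is assumed, and no constant depends on the moments.

## II. Motivation

Suppose that two independent signals $X,Y\in\mathcal P_n$ are stored, at high resolution, as $(X+Y)/\sqrt2$ and $(X-Y)/\sqrt2$. Compared with the average of the original signals, the first of these needs the additional codelength

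$$\delta(X,Y)=h\Big(\frac{X+Y}{\sqrt2}\Big)-\frac12h(X)-\frac12h(Y).\tag{1}$$

If the two are coded separately, the total redundancy is

$$K(X,Y)=\delta(X,Y)+\delta(X,-Y)=I(X+Y;X-Y).\tag{2}$$

In Bayesian terms, $K$ is the expected information about the difference that is gained by observing the sum. The arguments of $\delta$ and $K$ are always taken to be independent, so only their laws matter. Both quantities are symmetric and nonnegative, and $K$ is unaffected by a change of sign of either argument.

Expression (1) is the counterpart of

$$\tfrac12D^2_{PQ}=H\Big(\frac{P+Q}2\Big)-\frac12H(P)-\frac12H(Q),$$

where $D_{PQ}$ is the metric of [7]. It is also close to the entropic Ruzsa distance [20], [12]. However, the known inequality $h(X+Z)+h(Y)\le h(X+Y)+h(Y+Z)$ only gives

$$\delta(X,Z)\le\delta(X,Y)+\delta(Y,Z)+\tfrac n2\log2.\tag{3}$$

The last term dominates whenever the deficits are small compared with $n$. In the next section we will obtain inequalities that contain no such term.

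## III. Proof of the metric properties

In the following, $C$ denotes absolute constants, which may change from line to line. We use two standard facts.

**(S)** Joint entropy is submodular.

**(E)** Let $(U,R_1)$ be independent of $(U',R_2)$, let $R=(R_1,R_2)$ and $c^2+s^2=1$. If the second moments and conditional entropies of $U,U'$ are finite, then

$$h(cU+sU'|R)\ge c^2h(U|R)+s^2h(U'|R).$$

Fact (E) is Lieb's form [13] of the entropy power inequality, averaged over $R$.

*Definition 1:* Let $X_1,\dots,X_m\in\mathcal P_n$ be independent, and let $V\subset\mathbb R^m$ be a subspace with orthogonal projection $P_V$. Write $h(V)$ for the joint entropy of the vectors $\sum_iv_iX_i$, where $v$ runs through an orthonormal basis of $V$, and put $h(\{0\})=0$. Let

$$F(V)=h(V)-\sum_i(P_V)_{ii}\,h(X_i),\qquad F^*(V)=F(V^\perp),\qquad J=F+F^*.$$

A nonzero vector used as an argument stands for the line it spans.

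The value $h(V)$ does not depend on the basis. It is finite, because the second moments bound it above and $h(V)+h(V^\perp)\ge\sum_i h(X_i)$. The number $J(V)$ is the mutual information between the components along $V$ and along $V^\perp$. Hence $J(V)=J(V^\perp)\ge0$.

All three functions vanish on coordinate subspaces and add over subspaces supported on disjoint sets of coordinates. They do not change when further independent vectors are appended. With $e_i$ the standard basis,

$$F(e_i+e_j)=\delta(X_i,X_j),\qquad J(e_i+e_j)=K(X_i,X_j)\qquad(i\ne j).$$

*Lemma 1:* Let $f$ be $F$ or $F^*$.

1. If $P_V$ and $P_{V'}$ commute, then $f(V\cap V')+f(V+V')\le f(V)+f(V')$.
2. If the nonzero vectors $v,w$ have disjoint supports, then $|v+w|^2f(v+w)\ge|v|^2f(v)+|w|^2f(w)$. Moreover, $f\ge0$ on lines.
3. If $u\ne0$ is orthogonal to $V$, then $|f(V\oplus u)-f(V)|\le J(u)$.

*Proof:* In a suitable orthonormal basis, $V$ and $V'$ are both coordinate subspaces. So part 1 for $F$ follows from (S) and $P_{V\cap V'}+P_{V+V'}=P_V+P_{V'}$. Taking complements gives it for $F^*$.

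For part 2, write the unit vector along $v+w$ as $u=c\hat v+s\hat w$, where $\hat v=v/|v|$ and $\hat w=w/|w|$. Then $u_i^2=c^2\hat v_i^2+s^2\hat w_i^2$, and the claim for $F$ is (E) without conditioning.

For $F^*$, put $\phi(u)=\sum_i h(X_i)-h(u^\perp)$, so that $F^*(u)=\sum_iu_i^2h(X_i)-\phi(u)$. Let $U,U'$ be the components along $\hat v,\hat w$, and let $R$ be the component orthogonal to both. Splitting the coordinates into two blocks that contain the two supports shows that (E) applies. It also shows that $h(U|R)=\phi(\hat v)$ and $h(U'|R)=\phi(\hat w)$. Therefore

$$\phi(u)=h(U,U'|R)-h(-sU+cU'|R)\le c^2\phi(\hat v)+s^2\phi(\hat w),$$

which is the claim. Nonnegativity follows by induction on the size of the support.

Finally, part 1 gives $f(V\oplus u)\le f(V)+f(u)$ and $f(V)\le f(V\oplus u)+f(u^\perp)$. The numbers $f(u)$ and $f(u^\perp)$ are nonnegative and have sum $J(u)$. This proves part 3. ◇

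By part 2, coordinates of a vector can be deleted at a known cost. If $v,w$ have disjoint supports, then

$$f(v)\le\frac{|v+w|^2}{|v|^2}\,f(v+w),\qquad f\in\{F,F^*,J\}.\tag{4}$$

*Theorem 1:* For all $X,Y,Z,W\in\mathcal P_n$,

$$K(X,Z)+K(Y,W)\le2\big[\delta(X,Y)+\delta(Y,Z)+\delta(Z,W)+\delta(W,X)\big],\tag{5}$$

$$K(X,Z)+K(Y,W)\le K(X,Y)+K(Y,Z)+K(Z,W)+K(W,X).\tag{6}$$

*Proof:* Take $(X_1,\dots,X_4)=(X,Y,Z,W)$ and

$$V=\mathrm{span}(e_1+e_2,\,e_3+e_4),\qquad V'=\mathrm{span}(e_2+e_3,\,e_4+e_1).$$

Both projections are diagonal in the Hadamard basis. The intersection of $V$ and $V'$ is spanned by $(1,1,1,1)$, and their sum is $(1,-1,1,-1)^\perp$. The bracket in (5) equals $F(V)+F(V')$. By parts 1 and 2 of Lemma 1 it is at least

$$F(1,1,1,1)+F^*(1,-1,1,-1)\ge\tfrac12J(e_1+e_3)+\tfrac12J(e_2+e_4).$$

This is (5). Averaging it with its instance for $(X,-Y,Z,-W)$ gives (6). ◇

Setting $W=Y$ we find

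$$K(X,Z)\le2K(X,Y)+2K(Y,Z),\qquad\delta(X,Z)\le4\delta(X,Y)+4\delta(Y,Z).\tag{7}$$

For the quadruple $(X,Y,X,Y)$, inequality (5) reads $K(X,X)+K(Y,Y)\le8\delta(X,Y)$. For $(X,Y,Y,X)$ it gives $K(X,Y)\le2\delta(X,Y)+\delta(X,X)+\delta(Y,Y)$. Since $\delta\le K$, it follows that

$$K(X,X),\ K(Y,Y),\ K(X,Y)\ \le\ 10\,\delta(X,Y).\tag{8}$$

*Corollary 1:* For every $m\ge1$ and all $X_0,\dots,X_m\in\mathcal P_n$,

$$\sqrt{K(X_0,X_m)}\le2\sum_{i=1}^m\sqrt{K(X_{i-1},X_i)}.$$

*Proof:* Let $m\ge2$, choose $\ell_i>\sqrt{K(X_{i-1},X_i)}$, and put $\ell=\sum\ell_i$. Represent the links of the chain by consecutive segments of lengths $\ell_i$ in $[0,\ell)$, and mark their midpoints. Bisect $[0,\ell)$ repeatedly, stopping at intervals that contain at most one mark.

The links marked in any interval form a subchain. So (7) can be applied at each bisection, with an empty subchain contributing zero. If the $i$th mark is isolated after $d_i$ bisections, we obtain $K(X_0,X_m)\le\sum_i2^{d_i}\ell_i^2$.

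One bisection earlier, that mark shared an interval with another mark, at distance more than $\ell_i/2$. Thus $2^{d_i}<4\ell/\ell_i$, and $K(X_0,X_m)\le4\ell^2$. Now let each $\ell_i$ decrease to its lower bound. ◇

These bounds do not yet give an exact triangle inequality for any power of $\delta$. For that, the factor in front of $\delta(Y,Z)$ in (7) has to approach 1 as $\delta(X,Y)/\delta(Y,Z)\to0$. Our main result provides this.

*Theorem 2:* There are absolute constants $\alpha,\gamma\in(0,1)$ and $C$ with the following properties, for every $n$ and all $X,Y,Z\in\mathcal P_n$.

1. With $B=\min\{\delta(X,Z),\delta(Y,Z)\}$,
$$|\delta(X,Z)-\delta(Y,Z)|\le C\big(\delta(X,Y)+\delta(X,Y)^\gamma B^{1-\gamma}\big).\tag{9}$$
2. The triangle inequality
$$\delta(X,Z)^\alpha\le\delta(X,Y)^\alpha+\delta(Y,Z)^\alpha\tag{10}$$
holds, and so does the same inequality for $K$.

*Proof:* We will turn $X$ into $Y$ through $k$ steps, passing through linear combinations of $X$ and of copies of $Y$. Each step has length of order $1/k$. It will cost only a multiple of $\delta(Y,Z)/k^2$, plus a polynomial in $k$ times $\delta(X,Y)$. The first lemma controls costs of the second kind.

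*Lemma 2:* Let $\mathcal G\subset\mathcal P_n$ be closed under change of sign, and suppose $K\le\varepsilon$ on $\mathcal G\times\mathcal G$. Let the $X_i$ have laws in $\mathcal G$. If $v\neq0$ is an integer vector whose nonzero entries take at most $j$ absolute values, then

$$J(v)\le C_j|v|^{C_j}\varepsilon,$$

where $C_j$ depends only on $j$.

*Proof:* Zero entries may be omitted, and signs may be absorbed into the $X_i$.

Let $j=1$. Index $2^d$ coordinates by $\{0,1\}^d$, and let $V_l$ be the space of vectors that are invariant under flipping the $l$th bit. The projections onto $V_1,\dots,V_d$ commute, and $J(V_l)\le2^{d-1}\varepsilon$ by additivity. The intersection of these spaces is the line of constant vectors. By Lemma 1 and $J\ge0$, this line has $J\le d2^{d-1}\varepsilon$. If $v$ has $q$ equal entries, we choose $q\le2^d<2q$, and (4) gives $J(v)\le4q^2\varepsilon$.

For the induction step write $v=(v',v'')$. Here $v''$ has $q$ entries equal to $-s$, with $s>0$, and the entries of $v'$ take $j-1$ absolute values. Let $t$ be one of these values. Let $u$ consist of $qst$ copies of $v'$ on disjoint sets of coordinates, and let $w$ have $q|v'|^2$ entries equal to $t$ on further coordinates.

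Then $|u|^2/|w|^2=s/t$. Hence $u+w$ and $u-\frac stw$ form an orthogonal basis of $\mathrm{span}(u,w)$. By Lemma 1, applied to this plane and $(u+w)^\perp$,

$$J\big(u-\tfrac stw\big)\le J(u)+J(w)+J(u+w).$$

The induction hypothesis covers the three terms on the right. With the laws assigned accordingly, $v$ is obtained from $u-\frac stw$ by deleting coordinates. All norms are bounded by a fixed polynomial in $|v|$, so (4) completes the step. ◇

From now on we work in $\mathbb R^8$ with basis $e_0,\dots,e_7$. Coordinate 0 carries $Z$, coordinate 1 carries $X$, and the other six carry independent copies of $Y$. Put

$$\varepsilon=10\,\delta(X,Y),\qquad L=K(Y,Z),\qquad\mathcal H=\mathrm{span}(e_1,\dots,e_7).$$

For $v\in\mathcal H$ let

$$G(v)=F(e_0+v),\qquad G^*(v)=F^*(e_0+v).$$

Then $G(e_1)=\delta(X,Z)$ and $G(e_2)=\delta(Y,Z)$.

Let $k$ be a large even integer. We call a rational number or vector *simple* if its numerators and denominators are bounded by $Ck^C$. A bounded number of arithmetic operations preserves this property, with a new $C$. Furthermore, a positive simple number $P/Q$ is the squared norm of a simple vector in $\mathrm{span}(e_4,\dots,e_7)$, because $PQ$ is a sum of four squares. Every vector to which the next two lemmas are applied arises from the points (12) by a bounded number of such operations. The resulting constants are therefore absolute.

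We write $A\preceq A'$ for $A\le A'+Ck^C\varepsilon$, and $A\approx A'$ if this holds in both directions. By (8) and Lemma 2, with $\mathcal G=\{\pm X,\pm Y\}$ and $j=7$,

$$J(u)\approx0\quad\text{for every simple nonzero }u\in\mathcal H.\tag{11}$$

*Lemma 3:* Let all vectors and numbers below be simple, and let $g$ be $G$ or $G^*$.

1. If $0\ne v\in\mathcal H$ and $v^*=-v/|v|^2$, then $G(v)\approx G^*(v^*)$.
2. If $|r|>1$, then $g(re_3)\preceq4L$.
3. Fix $o\in\mathcal H$. For $a\in\mathcal H$ with $\langle a,o\rangle=-1$, let $\pi(a)$ be the point nearest to the origin on the line through $a$ and $o$. If $0\ne u\in\mathcal H$ is orthogonal to $a$ and $o$, then
$$g(a+u)-g(\pi(a+u))\preceq g(a)-g(\pi(a)).$$

*Proof:* The vectors $e_0+v$ and $e_0+v^*$ form an orthogonal basis of $\Pi=\mathrm{span}(e_0,v)$. So $(e_0+v^*)^\perp$ is the orthogonal sum of the line $e_0+v$ and $\Pi^\perp$, and it meets $\Pi$ in that line. Lemma 1 yields

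$$G^*(v^*)\le G(v)+F^*(\Pi),\qquad G(v)\le G^*(v^*)+F(\Pi).$$

Since $F(\Pi)=F(v)$ and $F^*(\Pi)=F^*(v)$, part 1 follows from (11).

For part 2, choose a simple unit vector $u=-e_3/r+\xi$ with $\xi\in\mathrm{span}(e_4,\dots,e_7)$. The lines $e_0+re_3$ and $e_0-e_3/r$ are orthogonal complements in a coordinate plane. By (4),

$$g(re_3)\le J(e_0+re_3)=J(e_0-e_3/r)\le2J(e_0+u).$$

Let $U$ be the component along $u$, and let $R$ be the component orthogonal to $e_0$ and $u$. The chain rule gives

$$J(e_0+u)=I(Z+U;\,Z-U,R)\le K(Z,U)+I(Z,U;R)=K(Z,U)+J(u).$$

By (7), $K(Z,U)\le2L+2K(Y,U)$. Also $K(Y,U)\le J(e_2+u)$, since discarding variables cannot increase mutual information. Now (11) proves part 2.

For part 3, let $f$ be the function $F$ or $F^*$ that defines $g$, and put

$$V=\mathrm{span}(e_0+a,\,u),\qquad V'=\mathrm{span}(e_0+a+u,\,e_0+o).$$

The vector $e_0+a+u$ lies in $V$, and $e_0+o$ is orthogonal to $V$. Hence the projections commute and $f(V\cap V')=g(a+u)$. We have the orthogonal decompositions

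$$\begin{aligned}V&=(e_0+a)\oplus u,\\ V'&=(e_0+\pi(a+u))\oplus(a+u-o),\\ V+V'&=(e_0+\pi(a))\oplus(a-o)\oplus u.\end{aligned}$$

By (11) and part 3 of Lemma 1,

$$f(V)\approx g(a),\qquad f(V')\approx g(\pi(a+u)),\qquad f(V+V')\approx g(\pi(a)).$$

Part 1 of Lemma 1 gives the claim. ◇

Part 3 lets us compare a short step in a general position with a short step that starts on a coordinate axis. There the added variable is exactly independent, and (4) applies.

*Lemma 4:* Let $m,x\in\mathrm{span}(e_1,e_2,e_3)$ be simple and orthogonal, with $\frac12\le|m|\le1$, $|m_3|\le1/k$ and $0<|x|\le2/k$. Suppose that

$$r=m_3-x_3\,\frac{1+|m|^2}{|x|^2}$$

satisfies $4\le|r|\le14$. If $k$ exceeds an absolute constant, then for $g=G$ and for $g=G^*$,

$$g(m)\preceq g(m+x)+CL/k^2.$$

*Proof:* Put

$$a=m+x,\qquad o=m-\frac{1+|m|^2}{|x|^2}\,x,\qquad b=re_3,\qquad p=b-\frac{1+r^2}{|o-b|^2}\,(o-b).$$

Since $o_3=r$, the vectors $o-b$ and $p-b$ lie in $\mathrm{span}(e_1,e_2)$. It follows that $\langle a,o\rangle=\langle p,o\rangle=-1$, $\pi(a)=m$ and $\pi(p)=b$. Moreover $|o|\ge k/2$, so $|p-b|\le C/k$.

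We will pass from $a$ to $p$ in two moves of the kind allowed in Lemma 3. The vectors $a'=a+o/|o|^2$ and $p'=p+o/|o|^2$ are orthogonal to $o$. They equal $m$ and $re_3$, respectively, up to $O(1/k)$. Hence

$$\lambda:=1-\frac{\langle p',a'\rangle}{2|a'|^2}=1+O(1/k),\qquad\frac{|p'|^2}4-\lambda^2|a'|^2\ge3-O(1/k)>0.$$

Choose a simple $\xi\in\mathrm{span}(e_4,\dots,e_7)$ with $|\xi|^2=|p'|^2/4-\lambda^2|a'|^2$, and let

$$c'=\tfrac12p'+\lambda a'+\xi,\qquad c=c'-o/|o|^2.$$

Then $c'\perp o$. The choice of $\lambda$ gives $c'-a'\perp a'$, and the choice of $\xi$ gives $p'-c'\perp c'$. Thus $c-a$ is orthogonal to $a$ and $o$, while $p-c$ is orthogonal to $c$ and $o$. Two applications of part 3 of Lemma 3 show that

$$g(p)-g(b)\preceq g(m+x)-g(m).$$

The supports of $e_0+b$ and $p-b$ are disjoint. So (4) and part 2 of Lemma 3 give

$$g(b)-g(p)\le|p-b|^2g(b)\preceq CL/k^2.$$

Adding the last two inequalities proves the lemma. ◇

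We can now construct the path. For $0\le j\le k$ let $s_j=j/k$. Let $\tau_j=0$ for even $j$ and $\tau_j=3/k^2$ for odd $j$, and put

$$v^{(j)}=\frac{(1-s_j^2-\tau_j^2)\,e_1+2s_je_2+2\tau_je_3}{1+s_j^2+\tau_j^2}.\tag{12}$$

These are simple unit vectors, with $v^{(0)}=e_1$ and $v^{(k)}=e_2$. The small oscillation along $e_3$ serves to meet the condition on $r$ in Lemma 4.

Take consecutive points $v=v^{(j)}$ and $v'=v^{(j+1)}$, and let $\mu=(v+v')/2$ and $d=(v'-v)/2$. Then $\mu\perp d$ and $|\mu|^2+|d|^2=1$. From (12) we get, uniformly in $j$,

$$|d|^2=\frac{1+O(1/k)}{k^2(1+s_j^2)^2},\qquad|d_3|=\frac{3+O(1/k)}{k^2(1+s_j^2)},\qquad v_3,\ \mu_3=O(k^{-2}).$$

Consider the two pairs

$$(m,x)=(\mu,\,d)\qquad\text{and}\qquad(m,x)=\Big(-v,\ -d-\frac{|d|^2}{|\mu|^2}\,\mu\Big).$$

In both, $x\perp m$. The sum $m+x$ is $v'$ for the first pair and $\mu^*$ for the second. In the second pair, $|x|=|d|/|\mu|$ and $x_3=-d_3+O(k^{-4})$. Hence in both cases

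$$|r|=6(1+s_j^2)+O(1/k),$$

and Lemma 4 applies as soon as $k\ge k_0$, an absolute constant. Together with part 1 of Lemma 3 it gives

$$G(v)\approx G^*(-v)\preceq G^*(\mu^*)+\frac{CL}{k^2}\approx G(\mu)+\frac{CL}{k^2}\preceq G(v')+\frac{2CL}{k^2}.$$

We sum over the $k$ steps and use $L\le10\,\delta(Y,Z)$. Thus there is an absolute constant $C_0\ge1$ such that, for all even $k\ge k_0$,

$$\delta(X,Z)\le\Big(1+\frac{C_0}k\Big)\delta(Y,Z)+C_0k^{C_0}\delta(X,Y).\tag{13}$$

Suppose that $0<\delta(X,Y)\le\delta(Y,Z)$. Put $t=\delta(X,Y)/\delta(Y,Z)$ and $\gamma=1/(C_0+1)$, and take for $k$ the least even integer that is at least $k_0t^{-\gamma}$. Then (13) becomes

$$\delta(X,Z)\le(1+C_1t^\gamma)\,\delta(Y,Z),\tag{14}$$

with $C_1$ absolute. If $\delta(X,Y)=0$, letting $k\to\infty$ gives $\delta(X,Z)\le\delta(Y,Z)$. If $\delta(X,Y)>\delta(Y,Z)$, then (7) gives $\delta(X,Z)\le8\delta(X,Y)$. These cases prove (9), since by symmetry we may assume $B=\delta(Y,Z)$.

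For (10) we may assume $\delta(X,Y)\le\delta(Y,Z)$, exchanging $X$ and $Z$ if necessary. The case $\delta(X,Y)=0$ has just been settled. Otherwise, with $\alpha=\min\{\gamma,1/C_1\}$,

$$(1+C_1t^\gamma)^\alpha\le1+\alpha C_1t^\gamma\le1+t^\alpha,$$

so (14) implies (10). Finally, adding (13) for $Z$ and for $-Z$ shows that $K$ satisfies (13) with a larger constant. The same argument therefore applies to $K$, and we keep the smaller of the two exponents. ◇

The proof carries over to quantum systems. Let two $n$-mode bosonic states $\rho,\sigma$ enter the two ports of a balanced beam splitter. Let $\delta(\rho,\sigma)$ be the von Neumann entropy $S$ of the sum port, minus $\frac12S(\rho)+\frac12S(\sigma)$. Let $K(\rho,\sigma)$ be the mutual information of the two output ports. For pure inputs, $\delta=K/2$ is the entanglement entropy created by the beam splitter.

*Theorem 3:* Theorem 1, Corollary 1 and Theorem 2 hold for $n$-mode states with finite mean photon number, with constants independent of $n$.

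*Proof:* An orthogonal $m\times m$ matrix acts on $m$ such systems by a passive unitary. For a product input, define $h(V)$ as the entropy of the output systems that belong to an orthonormal basis of $V$. This is finite and independent of the basis. A change of sign is conjugation by the parity operator, and the law of a component is its reduced state.

Apart from additivity on products and invariance under these unitaries, the proofs used only (S) and (E). The first is strong subadditivity [14]. The second is a case of the conditional quantum entropy power inequality [4]. That theorem states that the output $O$ of a beam splitter of transmissivity $\eta$ satisfies

$$S(O|R)\ge\eta S(A|R)+(1-\eta)S(B|R)$$

whenever the inputs $A,B$ have finite energy, $S(R)<\infty$ and $I(A;B|R)=0$. These conditions hold in Lemma 1. ◇

## IV. Asymptotic approximations

For Gaussian vectors with covariances $A$ and $B$,

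$$K=2\delta=\log\det\frac{A+B}2-\frac12\log\det A-\frac12\log\det B.\tag{15}$$

In one dimension, with variances $e^s$ and $e^t$, this is

$$\log\cosh\frac{s-t}2=\frac{(s-t)^2}8+O(|s-t|^4).$$

Give $X,Y,Z,W$ the variances $e^{-s},1,e^s,1$ and let $s\to0$. The ratio of the two sides tends to 1 in both (5) and (6), so their constants cannot be lowered. The same example shows that (10) fails for every $\alpha>1/2$.

The Jensen-Shannon divergence is a limit of the quantum deficit. Let $P,Q$ be distributions on $n$ letters, and take products of thermal states with mean photon numbers $\eta p_i$ and $\eta q_i$. The sum port is thermal with the averaged photon numbers. A thermal mode with mean photon number $x$ has entropy $x-x\log x+O(x^2)$. Hence

$$\delta(\rho,\sigma)=\frac\eta2D^2_{PQ}+O(\eta^2)\qquad(\eta\to0).$$

## V. Discussion

Sra [18] proved that the square root of (15) is a metric. Virosztek [21] integrated this result over the shifts $A+tI$, $B+tI$ to show that the square root of the quantum Jensen-Shannon divergence is a metric. Diagonal matrices then give the theorem of [7]. Zhang [23] extended these results to tracial operator algebras. Seen from (1), the matrix results concern Gaussian inputs, for which they reach the exponent $1/2$.

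We fall short of that exponent for general inputs. Our $\alpha$ is small, mainly because of Lemma 2. Corollary 1 gives the exponent $1/2$ for $K$ up to a factor 2, and we conjecture that (10) holds with $\alpha=1/2$.

The closest earlier inequality for non-Gaussian vectors that we know of is Courtade's [2]. With $N=e^{2h/n}$, it states that

$$N(X+Y)N(Y+Z)\ge N(X)N(Z)+N(Y)N(X+Y+Z)$$

when $Y$ is Gaussian. For such $Y$ it implies $\delta(X,Z)\le2\delta(X,Y)+2\delta(Y,Z)$. Theorem 1 needs no Gaussian vector, and it too has an entropy power form. For independent $X,Y,Z,W\in\mathcal P_n$,

$$\begin{aligned}&N(X+Y)\,N(Y+Z)\,N(Z+W)\,N(W+X)\\&\quad\ge\big[N(X+Z)+N(Y+W)\big]\big[N(X)N(Z)N(Y-W)+N(Y)N(W)N(X-Z)\big].\end{aligned}$$

To see this, let $T=X+Y+Z+W$. The inequality $I(X+Y;W+X\,|\,T)\ge0$ says that the entropies of the four sums on the left add up to at least

$$h(T)+h(X-Z)+h(Y-W)+h(X+Y\,|\,X-Z,\,Y-W).$$

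Apply the entropy power inequality to the first term and its conditional form to the last, using $h(X|X-Z)=h(X)+h(Z)-h(X-Z)$. For Gaussians with covariances $aI,bI,cI,dI$, the two sides differ by a multiple of $(ac-bd)^2$, so equality is attained.

By (8) and the Kac-Bernstein theorem (see [15]), $\delta(X,Y)=0$ exactly when $X$ and $Y$ are Gaussian with the same covariance. If the distance from a law to itself is set to zero, $\delta^\alpha$ is therefore a metric on the laws in $\mathcal P_n$ modulo translations. The non-Gaussian laws are isolated points of it, again by (8). Its use lies in comparisons that are uniform in the dimension.

As an example, suppose that $\delta(X_n,Y_n)=o(n)$ and $\delta(Y_n,Z_n)=O(n)$ for independent vectors in $\mathcal P_n$. The entropy power inequality gives

$$\delta(X_n,Y_n)\ge\frac n2\log\cosh\frac{h(X_n)-h(Y_n)}n,$$

so $h(X_n)-h(Y_n)=o(n)$. Then (9) yields

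$$I(Z_n;Z_n+X_n)=I(Z_n;Z_n+Y_n)+o(n).$$

Two vectors that nearly attain equality in the Shannon-Stam inequality are thus interchangeable as channel noise for all such inputs. Polyanskiy and Wu [16] obtained related continuity statements from Wasserstein closeness and regularity of the densities. A small deficit need not give Wasserstein closeness to a Gaussian [3]. Stability results are known under log-concavity [5] and, qualitatively, in fixed dimension [6]. Our proof never compares the inputs with a Gaussian.

Several ingredients have antecedents.

- The nonnegativity of $F$ is the inequality of Zamir and Feder [22].
- The conditional mutual information behind Theorem 1 occurs in the fibring identity of Gowers, Green, Manners and Tao [11]. For a squared metric, (6) is Enflo's roundness 2 [8].
- Corollary 1 is a chaining argument of Frink's type [9], carried out with the alphabetic code of Gilbert and Moore [10].
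- Part 3 of Lemma 3 is related to the data processing proof of the entropy power inequality in [17].
- Turning a vector through many short steps, each with quadratic loss, is familiar from the quantum Zeno effect [1].

## References

[1] Aharonov, Y. and Vardi, M. (1980). Meaning of an individual "Feynman path". *Phys. Rev. D*, vol 21, pp. 2235-40.

[2] Courtade, T.A. (2018). A strong entropy power inequality. *IEEE Trans. Info. Theory*, vol 64, pp. 2173-92.

[3] Courtade, T.A., Fathi, M. and Pananjady, A. (2018). Quantitative stability of the entropy power inequality. *IEEE Trans. Info. Theory*, vol 64, pp. 5691-703.

[4] De Palma, G. and Trevisan, D. (2018). The conditional entropy power inequality for bosonic quantum systems. *Commun. Math. Phys.*, vol 360, pp. 639-62.

[5] Eldan, R. and Mikulincer, D. (2020). Stability of the Shannon-Stam inequality via the Föllmer process. *Probab. Theory Relat. Fields*, vol 177, pp. 891-922.

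[6] El Fartass, N., Gavalakis, L. and Kontoyiannis, I. (2026). $L^1$ stability of the entropy power inequality in $\mathbb R^d$ without moment assumptions. arXiv:2611.27790.

[7] Endres, D.M. and Schindelin, J.E. (2003). A new metric for probability distributions. *IEEE Trans. Info. Theory*, vol 49, pp. 1858-60.

[8] Enflo, P. (1969). On the nonexistence of uniform homeomorphisms between $L_p$-spaces. *Ark. Mat.*, vol 8, pp. 103-05.

[9] Frink, A.H. (1937). Distance functions and the metrization problem. *Bull. Amer. Math. Soc.*, vol 43, pp. 133-42.

[10] Gilbert, E.N. and Moore, E.F. (1959). Variable-length binary encodings. *Bell Syst. Tech. J.*, vol 38, pp. 933-67.

[11] Gowers, W.T., Green, B., Manners, F. and Tao, T. (2025). On a conjecture of Marton. *Ann. of Math.*, vol 201, pp. 515-49.

[12] Kontoyiannis, I. and Madiman, M. (2014). Sumset and inverse sumset inequalities for differential entropy and mutual information. *IEEE Trans. Info. Theory*, vol 60, pp. 4503-14.

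[13] Lieb, E.H. (1978). Proof of an entropy conjecture of Wehrl. *Commun. Math. Phys.*, vol 62, pp. 35-41.

[14] Lieb, E.H. and Ruskai, M.B. (1973). Proof of the strong subadditivity of quantum-mechanical entropy. *J. Math. Phys.*, vol 14, pp. 1938-41.

[15] Mahvari, M.M. and Kramer, G. (2023). Stability of Bernstein's theorem and soft doubling for vector Gaussian channels. arXiv:2212.04484.

[16] Polyanskiy, Y. and Wu, Y. (2016). Wasserstein continuity of entropy and outer bounds for interference channels. *IEEE Trans. Info. Theory*, vol 62, pp. 3992-4002.

[17] Rioul, O. (2011). Information theoretic proofs of entropy power inequalities. *IEEE Trans. Info. Theory*, vol 57, pp. 33-55.

[18] Sra, S. (2016). Positive definite matrices and the S-divergence. *Proc. Amer. Math. Soc.*, vol 144, pp. 2787-97.

[19] Stam, A.J. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control*, vol 2, pp. 101-12.

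[20] Tao, T. (2010). Sumset and inverse sumset theory for Shannon entropy. *Combin. Probab. Comput.*, vol 19, pp. 603-39.

[21] Virosztek, D. (2021). The metric property of the quantum Jensen-Shannon divergence. *Adv. Math.*, vol 380, 107595.

[22] Zamir, R. and Feder, M. (1993). A generalization of the entropy power inequality with applications. *IEEE Trans. Info. Theory*, vol 39, pp. 1723-28.

[23] Zhang, T. (2026). Metric properties: from $S$-divergence to quantum Jensen divergence. arXiv:2602.08164.
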